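# Identifiability of Single Mechanisms using Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a condition on one structural equation guarantee that this equation is identifiable, even if the rest of the causal graph is not? For additive noise models the obvious candidate is bivariate identifiability, which identifies the whole graph when it is imposed on every arrow. We show that it fails as a local condition. There are identifiable linear models in which any ordering of the variables becomes a valid causal order once suitable downstream variables are observed. On polytrees, such models are dense among those with log-concave noise.

Our main theorem shows that a local condition nevertheless exists. In an analytic model with a nondegenerate mode, the parents, function and noise of a variable are identifiable unless the score of its own noise is an algebraic function of $x$ or of $e^{\lambda x}$. Neither faithfulness nor an identifiability condition on any other variable is required. The proof replaces marginalization by maximization and leads to Weierstrass' classification of functions with an algebraic addition theorem.

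## 1 Introduction

In many applications one wants to know the direct causes of one variable, and little can be assumed about the others.

An additive noise model (ANM) writes each variable as a function of its parents plus independent noise. For two variables the causal direction is identifiable apart from a few exceptions [Hoyer et al., 2009, Zhang and Hyvärinen, 2009]. Peters et al. [2011, 2014] lift this to many variables. If *every* arrow is bivariate identifiable after suitable conditioning, the model belongs to an Identifiable Functional Model Class (IFMOC) and the graph is determined. If one arrow violates the condition, their theorem no longer applies. Peters et al. [2011] mention partly satisfied assumptions as a topic for future work.

We ask for the strongest form of partial identifiability. Is there a property of a single equation that makes it identifiable in every ANM in which it occurs?

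The closest results that we know restrict the other equations or address a different notion.

- Hoyer et al. [2008] show that in faithful linear models the arrows at a variable with non-Gaussian noise can be oriented.
- Rothenhäusler et al. [2018] describe the equivalence classes of partially linear additive models with Gaussian noise.
- Bodik and Chavez-Demoulin [2025] study the sets of regressors that leave an independent residual for a target variable. In the additive case, their Proposition 1 excludes sets containing a child by assuming that the whole model is a restricted ANM in the sense of Peters et al. [2014].
- Schultheiss and Bühlmann [2023] study partial well-specification of ANMs.

We first show that the IFMOC condition on an arrow does not protect that arrow. We then prove that all noise distributions outside a countable union of finite-dimensional families protect their entire equation. The other equations may be arbitrary, subject only to regularity.

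Section 2 states the results and discusses the assumptions, and Section 3 contains the proofs. Section 4 draws a consequence for causal discovery algorithms, and Section 5 gives examples.

## 2 Identifiability Results

Let $(X_i)_{i\in\mathbf V}$ be finitely many real random variables.

**Problem** *Given the joint distribution of an ANM and a node $i$, infer the structural equation of $X_i$, without assuming that the other equations can be inferred.*

### 2.1 Additive Noise Models

**Definition 1** An *ANM* consists of equations
$$X_i=f_i(X_{\mathbf{PA}_i})+N_i,\qquad i\in\mathbf V,$$
with jointly independent $N_i$ and an acyclic graph. Only arguments on which $f_i$ depends count as parents. The ANM is *regular* if

- every $f_i$ is real analytic, and
- every $N_i$ has a density $e^{L_i}$, where $L_i$ is real analytic on $\mathbb R$ and attains its maximum at a point with $L_i''<0$.

We call $s_i=L_i'$ the *score* of $N_i$.

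**Definition 2** A *representation* of a distribution is any ANM, regular or not, that induces it. The equation of $X_i$ is *identifiable* if all representations have the same $f_i$, up to an additive constant and null sets. They then also have the same parents of $X_i$, and the same $N_i$ up to that constant. An *extension* of an ANM adds variables and equations and leaves the existing equations unchanged.

For $\lambda\ne0$, let $\mathcal H_\lambda$ be the set of probability densities proportional to
$$\exp\big(a\lambda x-ce^{\lambda x}\big)\prod_{r=1}^{R}\big(1+k_re^{\lambda x}\big)^{-\gamma_r},\qquad a,k_r,\gamma_r>0,\quad c\ge0,\quad R\geq 0. \tag{1}$$
They are analytic with $L''<0$, hence regular. In the variable $e^{\lambda x}$ they belong to the hyperbolically completely monotone class of Bondesson [1992]. We call (1) *log-gamma* if $R=0$, and *logit-beta* if $R=1$ and $c=0$.

### 2.2 Bivariate Identifiability Does Not Localize

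A regular ANM $X\to Y$ can be reversed only if $N_Y$ is Gaussian, log-gamma or logit-beta [Zhang and Hyvärinen, 2009, Corollary 9; see also Lemma 3 below]. One might expect every other noise distribution to protect the arrows into its node in larger models too. This is false.

**Theorem 1** *Consider a linear ANM $X_i=\sum_{j\in\mathbf{PA}_i}\theta_{ij}X_j+N_i$. Suppose there are nonzero numbers $\lambda_i$ with $\theta_{ij}=-\lambda_j/\lambda_i$ for every arrow $j\to i$.*

*(i) If each $N_i$ has a density in $\mathcal H_{\lambda_i}$, then for every ordering $\tau$ of $\mathbf V$ there is a regular extension whose distribution has a representation with a causal order that agrees with $\tau$ on $\mathbf V$.*

*(ii) If the $N_i$ have arbitrary log-concave densities, an arbitrarily small change of these densities in total variation yields an identifiable model for which the conclusion of (i) holds.*

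The condition on $\theta$ holds for all nonzero coefficients when the graph is a polytree. It holds on every DAG when all coefficients equal $-1$.

### 2.3 Identifiability of Single Mechanisms

**Definition 3** An analytic function $h:\mathbb R\to\mathbb R$ is of *algebraic type* if there is a nonzero polynomial $P$ such that $P(x,h(x))\equiv0$, or such that $P(e^{\lambda x},h(x))\equiv0$ for some real $\lambda\neq0$.

Such a function is determined by $\lambda$, the coefficients of $P$ and a choice among finitely many branches. Our main result is the following.

**Theorem 2** *Consider a regular ANM and a second representation of its distribution, with causal order $\tau$. Suppose that the two equations for $X_i$ differ. Then all of the following hold.*

*(a) The score $s_i$ is of algebraic type.*

*(b) If some node of $\mathbf{PA}_i$ comes after $i$ in $\tau$, and $j$ is the last such node, then $x_j\mapsto\partial_jf_i$ is of algebraic type for all values of the other parents.*

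*(c) $N_i$ is Gaussian, or $i$ or one of its descendants has log-gamma or logit-beta noise.*

*Parents, descendants and noise variables refer to the first model.*

Part (a) answers our question.

**Assumption 1** *The data are generated by a regular ANM, and the score of $N_i$ is not of algebraic type.*

**Corollary 1** *Under Assumption 1, the joint distribution determines the direct causes of $X_i$. Up to a constant, it also determines $f_i$ and $N_i$.*

### 2.4 Discussion of the Assumptions

**The other variables.** They must follow a regular ANM, and nothing more is required. The distribution may be unfaithful, and any number of other equations may be non-identifiable.

**Algebraic type.** The scores of (1) are rational in $e^{\lambda x}$, of arbitrarily high degree. Applying Theorem 1(i) to a single arrow shows that none of these densities protects its equation. So Assumption 1 cannot be relaxed to the exclusion of the three bivariate families. By Lemma 6 below, it also cannot be replaced by any condition on $N_i$ that is open in total variation and holds for some log-concave density.

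**What remains open.** The condition is sufficient, and we do not prove that it is necessary. For example, Student's $t$ distribution has a rational score. Part (c) identifies an equation with this noise unless some descendant has log-gamma or logit-beta noise. We do not know whether that proviso can be dropped.

## 3 Proof

We use six lemmata, which are proved in the appendix. A *Nash function* is a real analytic function that is algebraic over the polynomials. Nash functions are closed under composition, under fixing arguments and under the implicit function theorem [Bochnak et al., 1998].

A function $s$ has an *addition theorem* if $G(s(x),s(y),s(x+y))\equiv0$ for some nonzero polynomial $G$. Note also that a score is never periodic or constant, since its density would not be integrable.

**Lemma 1** *If a distribution has a regular representation, then all its representations are regular after modification on null sets.*

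**Lemma 2** *If $F(u,v)$ is analytic on an open rectangle and Nash in each variable for every value of the other, then it is Nash.*

**Lemma 3** *Let $s,t$ be scores of regular densities and let $F,f,g$ be analytic. Suppose that on a rectangle*
$$F_y=s(y-f(x)),\qquad F_x=t(x-g(y)),\qquad F_{xy}\not\equiv0 .$$
*Suppose also that the Hessian of $F$ is nonsingular somewhere, or that the rectangle is $\mathbb R^2$ and $e^F$ is integrable. Then each density is Gaussian, log-gamma or logit-beta. In particular, $s$ and $t$ have addition theorems.*

**Lemma 4** *If the score of a regular density has an addition theorem, then it is of algebraic type.*

**Lemma 5** *Let $F$ be analytic on $\mathbb R^2$, with $F_{xxx}\equiv0$ and $F_{xx}$ bounded. If $F_y=s(y-f(x))$, where $f$ is analytic and nonconstant and $s$ is the score of a regular density, then this density is Gaussian.*

**Lemma 6** *Given a log-concave density and $\varepsilon>0$, for all sufficiently large $|\lambda|$ some member of $\mathcal H_\lambda$ is within $\varepsilon$ of it in total variation and is not Gaussian, log-gamma or logit-beta.*

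**Proof of Theorem 2.** Let $\sigma$ be a causal order of the first model, and write $\sigma(v),\tau(v)$ for the positions of $v$ in the two orders. By Lemma 1 the second model is regular. Denote its functions by $g_v$, its log-densities by $M_v$ and its scores by $t_v$.

*Step 1: Chains and crossings.* Put
$$C(a,b)=\{v:\sigma(v)\le\sigma(a),\ \tau(v)\le\tau(b)\}.$$
The *$\sigma$-chain* of $a$ is a decreasing sequence of sets. It starts from $\{v:\sigma(v)\le\sigma(a)\}$ and deletes, in decreasing $\tau$-order, the nodes that follow $a$ in $\tau$. It ends at $C(a,a)$. The *$\tau$-chain* of $a$ is defined with the orders exchanged and ends at the same set.

A *crossing* is a pair $(a,b)$ with $\sigma(b)<\sigma(a)$ and $\tau(a)<\tau(b)$. The $\sigma$-chain of $a$ and the $\tau$-chain of $b$ then both pass through $C=C(a,b)$. The first continues to $C\setminus b$ and the second to $C\setminus a$. We write $z$ for the variables in $C\setminus\{a,b\}$.

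We treat crossings in decreasing order of $\sigma(a)+\tau(b)$, so that earlier crossings on both chains have already been treated. This bookkeeping follows the pattern of arc reversal [Shachter, 1986].

*Step 2: Maximizing out variables.* Integration does not preserve algebraic functions, so we use max-marginals [cf. Dawid, 1992]. Translate the variables so that the joint log-density
$$\ell=\sum_vL_v(x_v-f_v)=\sum_vM_v(x_v-g_v)$$
has a global maximum at $0$ with negative definite Hessian. Shift the noise variables so that $f_v(0)=g_v(0)=0$. Both maps from $x$ to the noise values are bijections with unit triangular Jacobian. Therefore
$$s_v(0)=t_v(0)=0,\qquad s_v'(0)<0,\qquad t_v'(0)<0 .$$
In particular, $s_v(x_v)$ and $t_v(x_v)$ are local coordinates. In Steps 2–5 we work on a neighbourhood of $0$, which we shrink finitely many times.

For $C\subseteq\mathbf V$, let $\ell_C(x_C)$ be the local maximum of $\ell$ over the variables outside $C$. By the implicit function theorem, $\ell_C$ is analytic with negative definite Hessian. Variables can be maximized out in any order. Put
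$$\ell_{a|C}=\ell_C-\ell_{C\setminus a}.$$

If $C$ is an initial segment of $\sigma$, maximizing simply sets the later noise values to $0$. So at the start of the $\sigma$-chain of $a$,
$$\ell_{a|C}=L_a(x_a-f_a)-L_a(0). \tag{2}$$
At the start of the $\tau$-chain of $b$, the same holds with $M_b$ and $g_b$.

Call a crossing *active* if $\partial_a\partial_b\ell_C\not\equiv0$. At an inactive crossing, $\ell_C$ is a function of $(x_a,z)$ plus a function of $(x_b,z)$. Hence
$$\ell_{a|C\setminus b}=\ell_{a|C},\qquad \ell_{b|C\setminus a}=\ell_{b|C}. \tag{3}$$
Call a chain *fresh* as long as it has not passed an active crossing. Equation (2) persists along a fresh chain. There $\partial_a\ell_C=s_a(x_a-f_a)$, and so $f_a$ depends only on variables in $C$.

*Step 3: Algebraicity propagates.* Call a function *$s$-algebraic in $x_a$* if, for all fixed values of the other variables, each of its first partial derivatives is a Nash function of $s(x_a)$. This includes the derivatives with respect to the other variables. Since $\ell_{C\setminus a}$ does not involve $x_a$, the function $\ell_C$ has this property exactly when $\ell_{a|C}$ has it.

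We claim that at every active crossing $(a,b)$:

1. $s_a$ and $t_b$ have addition theorems.
2. For fixed $z$, all first partial derivatives of $\ell_C$ are Nash functions of $(s_a(x_a),t_b(x_b))$.
3. $\ell_{a|C\setminus b}$ is $s_a$-algebraic in $x_a$, and $\ell_{b|C\setminus a}$ is $t_b$-algebraic in $x_b$.

We argue by induction. If the chain of $a$ is not fresh, the induction hypothesis and (3) show that $s_a$ has an addition theorem and that $\ell_C$ is $s_a$-algebraic in $x_a$. The same applies to $b$. So claim 1 holds if neither chain is fresh. If both are fresh, fix $z$ with $\partial_a\partial_b\ell_C(\cdot,\cdot,z)\not\equiv0$ and apply Lemma 3.

Suppose that exactly one chain is fresh, say that of $a$; the other case is symmetric. Because the crossing is active, we can fix $z$ such that $f=f_a(\cdot,z)$ is nonconstant. For each small $\theta$, the function
$$x_b\mapsto \partial_a\ell_C(\theta,x_b,z)=s_a(\theta-f(x_b))$$
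is Nash in $t_b(x_b)$. Any two such functions are therefore algebraically dependent. Comparing $\theta$ with $0$ gives a nonzero polynomial $P_\theta$ with
$$P_\theta\big(s_a(\eta),s_a(\theta+\eta)\big)=0$$
for $\eta$ in the range of $-f$. This range contains an interval, so the identity holds for all $\eta$. Thus $s_a(\theta+\eta)$ is Nash in $s_a(\eta)$ for each small $\theta$. By symmetry it is Nash in $s_a(\theta)$ for each small $\eta$. Lemma 2 gives an addition theorem for $s_a$, which proves claim 1.

Given the addition theorem, every small translate of $s_a$ is a Nash function of $s_a$. The gradient of (2) is $s_a(x_a-f_a)\nabla(x_a-f_a)$, and its second factor does not involve $x_a$. So $\ell_C$ is $s_a$-algebraic in $x_a$ on a fresh chain as well. Likewise it is $t_b$-algebraic in $x_b$. Claim 2 now follows from Lemma 2.

For claim 3, fix $z$. The maximizer $\xi(x_a)$ in the variable $x_b$ solves $\partial_b\ell_C(x_a,\xi,z)=0$, and $\partial_b^2\ell_C<0$. By claim 2 and the implicit function theorem, $t_b(\xi)$ is Nash in $s_a(x_a)$. For every $v\in C\setminus b$, stationarity gives
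$$\partial_v\ell_{C\setminus b}(x_a,z)=(\partial_v\ell_C)(x_a,\xi(x_a),z).$$
The right side is Nash in $s_a(x_a)$. The statement for $b$ is symmetric, and the induction is complete.

*Step 4: Proof of (a).* Both chains of $i$ end at $C=C(i,i)$. If both are still fresh there, then $s_i(x_i-f_i)=t_i(x_i-g_i)$ near $0$. Comparing zeros gives $f_i=g_i$ near $0$, and hence everywhere. This contradicts the hypothesis.

If the $\sigma$-chain of $i$ has an active crossing, claim 1 and Lemma 4 give (a). Otherwise only the $\tau$-chain has one. Then $t_i$ is of algebraic type, and $\ell_{i|C}$ is $t_i$-algebraic in $x_i$. Setting the other variables to $0$ in (2) shows that $s_i$ is a Nash function of $t_i$ near $0$. Hence $s_i$ is of algebraic type.

*Step 5: Proof of (b).* The node $j$ plays the role of the "youngest" parent in the proof of Peters et al. [2011]. Since $f_i$ does not depend on nodes after $j$ in $\tau$, the $\sigma$-chain of $i$ reaches $(i,j)$ fresh. That crossing is active because $\partial_jf_i\not\equiv0$.

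By claim 1 and Lemma 4, $t_j$ is algebraic over $\mathbb R(E)$, where $E(x)=x$ or $E(x)=e^{\lambda x}$. By claim 2, so is $w(x_j)=s_i(-f_i(x_j,z))$ for each small $z$, and therefore so is $w'$. Since $s_i$ is of algebraic type, $s_i$ and $s_i'$ are algebraically dependent. Thus $s_i'=H(s_i)$ near $0$ for a nonvanishing Nash function $H$. It follows that
$$\partial_jf_i=-w'/H(w)$$
is algebraic over $\mathbb R(E)$ for all small $z$.

The set of $z$ admitting a relation of degree at most $n$ is a common zero set of analytic functions, namely the determinants that express linear dependence of the monomials. By Baire's theorem one of these sets has an interior point. It then contains every $z$.

*Step 6: Proof of (c).* Assume that neither $i$ nor any of its descendants has log-gamma or logit-beta noise. Choose $\sigma$ so that exactly the descendants of $i$ follow $i$, and consider only crossings with $\sigma(a)\ge\sigma(i)$.

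We now work globally and let $\ell_C$ be the ordinary log marginal density of $X_C$. The terms active and fresh refer to these functions. On the $\sigma$-chain of $a$, the conditional density $e^{\ell_{a|C}}$ is a mixture of translates of $e^{L_a}$, so it is bounded. The same holds on $\tau$-chains. Factorizing along $\sigma$ shows in the same way that all marginal densities are bounded.

We show by induction that at each crossing:

- $\ell_C,\ell_{C\setminus a},\ell_{C\setminus b},\ell_{C\setminus\{a,b\}}$ have analytic versions;
- if the crossing is active, $(X_a,X_b)$ is jointly Gaussian given $z$.

The first three functions belong to initial segments or to earlier crossings, so they are analytic. At an inactive crossing, $X_a$ and $X_b$ are independent given $z$. Then (3) holds, and the fourth function equals $\ell_{C\setminus a}+\ell_{C\setminus b}-\ell_C$.

At an active crossing, each chain is fresh or carries a Gaussian conditional density. In the latter case the boundedness of the density bounds its precision. Fix a $z$ at which the mixed derivative is not identically zero and $e^{\ell_C}$ is integrable in $(x_a,x_b)$.

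If both chains are fresh, Lemma 3 and our assumption make $N_a$ Gaussian. So in every case one of the two conditional densities is Gaussian. If the other chain is fresh, Lemma 5 makes its noise Gaussian too.

Hence, for every $z$, the function $\ell_C$ is a polynomial of degree at most two in each of $x_a$ and $x_b$. Its derivatives $\partial_a^2\ell_C$ and $\partial_b^2\ell_C$ are bounded polynomials in $(x_a,x_b)$, so $\ell_C$ is jointly quadratic. Since marginal densities are bounded, Fatou's lemma shows that $e^{\ell_C}$ is integrable in $(x_a,x_b)$ for every $z$. The quadratic form is thus always negative definite, and the Gaussian integral is analytic in $z$. This completes the induction.

If the $\sigma$-chain of $i$ has an active crossing, the first such crossing shows that $N_i$ is Gaussian. If only its $\tau$-chain has one, the conditional density at $C(i,i)$ is Gaussian and equals $e^{L_i(x_i-f_i)}$. Again $N_i$ is Gaussian. If neither has one, then $L_i(x_i-f_i)\equiv M_i(x_i-g_i)$. A density has no period, so $f_i-g_i$ is constant, contrary to the hypothesis. $\square$

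**Proof of Theorem 1.** (i) Write $u_v=e^{\lambda_vx_v}$, with $\lambda_v=1$ for the auxiliary variables $W$ below. Call a joint density *multi-affine* if it is proportional to
$$\prod_vu_v^{a_v}\;e^{-Q_0(u)}\prod_{r\ge1}Q_r(u)^{-\gamma_r}. \tag{4}$$
Here $\gamma_r>0$, the $Q_r$ are polynomials with nonnegative coefficients and degree at most one in each variable, and $Q_r\ne0$ for $r\ge1$. The given model is multi-affine, because
$$\exp\Big(\lambda_i\big(x_i-\textstyle\sum_j\theta_{ij}x_j\big)\Big)=u_i\prod_{j\in\mathbf{PA}_i}u_j .$$

Any variable $X_j$ of a multi-affine density can be made to look like a sink. We use the familiar gamma auxiliary variables. For each $r\ge1$, add
$$W_r=-\log Q_r+N_{W_r},$$
where $N_{W_r}$ has density proportional to $\exp(\gamma_rx-e^x)$. With $w_r=e^{W_r}$, this multiplies (4) by a constant times $\prod_r(w_rQ_r)^{\gamma_r}e^{-w_rQ_r}$. The result is a monomial times $e^{-Q}$, where
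$$Q=Q_0+\sum_rw_rQ_r=S+u_jT$$
and $S,T$ do not involve $u_j$.

Integrability forces $a_j>0$ and $T\neq0$, so $T$ is positive. Therefore $X_j=-\lambda_j^{-1}\log T+\tilde N_j$, where $\tilde N_j$ is log-gamma and independent of all other variables. These other variables have a density equal to a monomial times $e^{-S}T^{-a_j}$, which is again multi-affine.

Apply this to the nodes of $\mathbf V$ in decreasing $\tau$-order, each time to the marginal density left by the previous step. Variables added later do not have removed nodes as parents, so the conditional distributions found earlier remain valid. We obtain a regular extension $(X,W)$ whose density is $h(w)k(x\mid w)$, where for each $w$ the conditional density $k$ is that of an ANM with order $\tau$. Its functions are analytic in $(x,w)$, and its noise distributions do not depend on $w$.

Finally, add a copy $X'$ of $X$, generated from $W$ by the equations of $k$ with new noise variables. This is a regular extension with density
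$$h(w)\,k(x\mid w)\,k(x'\mid w).$$
The density is symmetric in $x$ and $x'$. Exchanging $X$ and $X'$ in all equations thus gives another representation, in which the variables $X$ come last, in the order $\tau$.

(ii) Multiplying all $\lambda_i$ by a large common factor leaves $\theta$ unchanged. Choose the noise densities by Lemma 6. The resulting model satisfies the hypothesis of (i), and it is identifiable by Theorem 2(c). $\square$

## 4 Algorithm

The algorithm of Peters et al. [2011] enumerates the fitting graphs and abstains if there are several. For data from a regular ANM, the following population-level procedure gives a partial answer from any one of them.

1. Find one representation of the distribution.
2. Report every equation for which conclusion (a) or (c) of Theorem 2 fails in that representation.

By Lemma 1 the representation found is regular. We can therefore apply Theorem 2 with the true model in the role of the second representation. It follows that every reported equation is true, and no other graph has to be examined. We make no finite-sample claim.

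## 5 Examples

**Example 1: Two further variables reverse an identifiable arrow.** Let
$$\begin{aligned}X&=N_X, & W&=-\log(1+e^{X+Y})+N_W,\\ Y&=-X+N_Y, & X'&=-\log(1+e^Y+e^{Y+W})+N_{X'}.\end{aligned}$$
Let $N_X$ and $N_W$ have density $\exp(x-e^x)$, let $N_{X'}$ have density $\exp(2x-e^x)$, and let $N_Y$ have density proportional to $\exp(x-e^x)/(1+e^x)$.

The score of $N_Y$ is unbounded and has complex poles, so $N_Y$ belongs to none of the three bivariate families. Hence the pair $(X,Y)$ has no backward ANM. As $X$ is the only non-descendant of $Y$, the arrow $X\to Y$ satisfies the IFMOC condition for every admissible conditioning set.

With $T=1+e^y+e^{y+w}$, however, the joint density is proportional to
$$T^2\exp\big(2x+2x'+y+w-e^w-(e^x+e^{x'})T\big).$$
This is symmetric in $x$ and $x'$. So a second representation contains the arrow $Y\to X$.

**Example 2: Gaussian mixtures protect their equations.** Suppose that, in one tail, a score differs from a nonconstant affine function by $O(|x|^{-k})$ for every $k$. An algebraic function of $e^{\lambda x}$ is bounded or grows exponentially in each tail, so the score is not of this form. An algebraic function of $x$ that decays faster than every power is zero. Thus the score is of algebraic type only if it is affine.

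Corollary 1 therefore covers all non-Gaussian skew-normal densities and all regular non-Gaussian finite Gaussian mixtures. If $N_Y$ has such a density, no regular extension can alter the equation of $Y$.

## 6 Conclusion and Future Work

An identifiable arrow can become reversible when further effects are observed, so the lifting from two to many variables does not hold arrow by arrow. A single equation is nevertheless identifiable in every regular ANM once the score of its noise is not of algebraic type.

Two questions remain. (1) The noise distributions that fail to protect their equation include the Gaussians and all of (1), and they all have scores of algebraic type. We conjecture, but have not proved, that the Gaussians and (1) are the only ones. (2) Our proof uses analyticity and a nondegenerate mode. It would be useful to know whether finite smoothness suffices.

## Appendix

**Proof of Lemma 1.** The joint density $p$ is positive, analytic and bounded. Let $X=g(Z)+N$ be the last equation of any representation, where $Z$ collects the other variables. For almost every $z$, the function $p(\cdot,z)/p_Z(z)$ is a density of $g(z)+N$. Hence $N$ has a positive, analytic, bounded density $\mu$. If $t$ is its score, then for all $x$ and all $z$ in a set $\Omega$ of full measure,
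$$p(x,z)=p_Z(z)\,\mu(x-g(z)),\qquad \partial_x\log p(x,z)=t(x-g(z)). \tag{5}$$

On $\Omega$ we have $p_Z\le\sup p/\sup\mu$. So $\mu(x-g(z))$ is bounded away from zero for $x\in[0,1]$ and bounded $z\in\Omega$. Since $\mu$ is integrable, $g$ is locally bounded.

If $z_n\to z_0$ with $z_n\in\Omega$, every limit point $\theta$ of $g(z_n)$ satisfies $t(\cdot-\theta)=\partial_x\log p(\cdot,z_0)$. As $t$ has no period, $\theta$ is unique. Thus $g$ has a continuous version satisfying the second identity of (5) everywhere. It is analytic by the implicit function theorem, applied where $t'\ne0$. Then $p_Z=p/\mu(x-g)$ is positive, analytic and bounded, and we continue by induction.

Finally, $p$ has a global maximum with nonsingular Hessian. At this point every noise density is at its maximum. The Hessian of $\log p$ there is congruent to the diagonal matrix of second derivatives of the noise log-densities, so these are negative. $\square$

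**Proof of Lemma 2.** This is a real form of the separate algebraicity theorem of Bochner and Martin [1948]. There is an $n$ such that, for uncountably many $v$, the monomials $u^kF(u,v)^l$ with $k,l\le n$ are linearly dependent as functions of $u$. List them as $\varphi_1,\dots,\varphi_K$. For all points $u_1,\dots,u_K$, the determinant $\det(\varphi_k(u_r,v))$ is analytic in $v$ and has uncountably many zeros. So it vanishes identically.

Among all choices of points and monomials, take a largest minor that is not identically zero. Add one more monomial and a variable point $u$, and expand the resulting zero determinant. This gives
$$\sum_kc_k(v)\varphi_k(u,v)\equiv0,$$
with the $c_k$ not all zero. They are polynomials in the functions $F(u_r,v)$, hence algebraic in $v$. So $F$ is algebraic over an algebraic extension of $\mathbb R(u,v)$. $\square$

**Proof of Lemma 3.** The list of families is due to Zhang and Hyvärinen [2009]; we need a local version. Put $n=y-f(x)$ and $m=x-g(y)$. Then
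$$s'(n)f'(x)=t'(m)g'(y)=-F_{xy}, \tag{6}$$
and the Hessian determinant is $s'(n)t'(m)(1-f'g')$.

If $f'g'\equiv1$, then $f'$ is constant and $F$ is affine along lines of slope $f'$. Either hypothesis excludes this. So there is an open set on which $F_{xy}\neq0$ and $(n,m)$ are coordinates.

Let $A=\log|s'|$ and $B=\log|t'|$. Taking logarithms of absolute values in (6) and applying $\partial_x\partial_y$ gives $A''(n)f'=B''(m)g'$. Division by (6) yields
$$\frac{A''(n)}{s'(n)}=\frac{B''(m)}{t'(m)}.$$
Both sides must equal a constant $\kappa$. Integrating twice gives $s'=\frac\kappa2s^2+\kappa_1s+\kappa_0$ on an interval, and hence on $\mathbb R$.

A nonconstant solution defined on all of $\mathbb R$ is affine, or of the form $\alpha+\beta e^{\lambda x}$, or of the form $\alpha+\beta/(1+ke^{\lambda x})$ with $k>0$. The integrable densities with these scores are the three stated families. Each score is a Möbius function of $x$ or $e^{\lambda x}$, and so has an addition theorem. The same holds for $t$. $\square$

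**Proof of Lemma 4.** Weierstrass' theorem states that a nonconstant analytic function element with an addition theorem is algebraic over $\mathbb C(E)$, where $E$ is $x$, or $e^{\lambda x}$ with $\lambda\in\mathbb C\setminus\{0\}$, or an elliptic function $\wp$ [Phragmén, 1885; see Villarino, 2012].

We use the following observation. If $h$ is algebraic over $\mathbb C(\varphi)$ and $\omega$ is a period of $\varphi$, the translates $h(\cdot+k\omega)$ are roots of one polynomial. So some nonzero multiple of $\omega$ is a period of $h$.

Since $s$ is real, it is also algebraic over $\mathbb C(E^*)$, where $E^*(x)=\overline{E(\bar x)}$. Since $s$ is nonconstant, $E$ is algebraic over $\mathbb C(E^*)$. Suppose $E$ has a period $\omega$ with nonzero real part. Then $\bar\omega$ is a period of $E^*$, so $k\bar\omega$ is a period of $E$ for some $k\ge1$. Thus $k(\omega+\bar\omega)$ is a nonzero real period of $E$, and $s$ is periodic. This is impossible.

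All periods of $E$ are therefore imaginary. This excludes $\wp$ and forces $\lambda$ to be real. $\square$

**Proof of Lemma 5.** Let $U$ be spanned by $1$ and the translates of $s$. The map $\varphi\mapsto\varphi(-f(\cdot))$ sends $U$ injectively into the polynomials of degree at most two. So $U$ has dimension $2$ or $3$. Being finite-dimensional and translation invariant, it is closed under differentiation.

If $\dim U=3$, choose $\varphi,\psi\in U$ with $\varphi(-f(x))=x$ and $\psi(-f(x))=x^2$. The polynomial $h=\varphi'(-f)$ satisfies $hf'=-1$, so it has no real zero. Moreover, $2xh=\psi'(-f)$ has degree at most two. Hence $h$ is constant, $f$ is affine and $s$ is a polynomial of degree two. Its density is not integrable, a contradiction.

If $\dim U=2$, then $s'=\lambda s+\text{const}$. Suppose $\lambda\ne0$, so that $s=\alpha+\beta e^{\lambda x}$. Then $e^{-\lambda f}$ is a positive nonconstant polynomial of degree at most two, hence of degree exactly two. Thus $F_{xxy}$ is a nonzero multiple of $e^{\lambda y}$, and $F_{xx}$ is unbounded. Therefore $\lambda=0$ and $s$ is affine. $\square$

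**Proof of Lemma 6.** A closed convex function is a supremum of countably many affine functions. By dominated convergence, it suffices to approximate densities proportional to
$$\exp\Big(\alpha x-\sum_r\beta_r(x-x_r)_+\Big),\qquad \beta_r>0,\quad 0<\alpha<\sum_r\beta_r .$$
After a small perturbation there are at least two distinct $x_r$. For $\lambda>0$, replacing $x_+$ by $\lambda^{-1}\log(1+e^{\lambda x})$ changes the exponent uniformly by $O(1/\lambda)$ and gives a member of $\mathcal H_\lambda$. For $\lambda<0$, reflect the axis first.

The new score has complex poles with two different real parts. The scores of the three bivariate families do not. $\square$
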